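# The Steady-State Bias of Sorted Quasi-Monte Carlo Simulation of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** In the method of Lécot and Tuffin, $L$ paths of a Markov chain are sorted at each step and advanced with consecutive blocks of one $(t,2)$-sequence. We study its long-run time averages for monotone chains that contract the Kolmogorov distance by a factor of two. The worst-case bias has exact order $L^{-1/2}$, the order of the known one-step bound. This holds for every $(0,2)$-sequence in base 2, and for every digital sequence over a finite field that the method admits, scrambled or not. The extremal chains depend on the sequence and on $L$, and they are exactly stationary after a bounded number of steps. With $N$ states, the worst-case bias has order $\min(N,\sqrt L)/L$, up to a factor $\log\log L$, once $N$ and $L$ exceed a constant. No $(t,2)$-sequence removes the bias, but for each $L=2^q$ we construct a $(1,2)$-sequence that reduces it to $O(L^{-3/4}\sqrt{\log L})$.

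**Key words:** Markov Chains, Quasi-Monte Carlo, Steady-State Simulation, Lower Bounds

## 1 Introduction

This paper is about time averages in the quasi-Monte Carlo (QMC) simulation of Markov chains. Such averages are used for cumulative rewards, for steady-state measures, and in the uniformization of continuous time chains.

We first fix the class of chains. Let $E=\{1,\dots,N\}$, or $E=\{1,2,\dots\}$, in which case $N=\infty$. For a transition matrix $P=(p(i,j))$, put

$$G(i,k):=\sum_{j\le k}p(i,j),\qquad V(P):=\sup_k\sum_{1\le i<N}|G(i+1,k)-G(i,k)|.$$

The matrix is *monotone* if $G(i,k)$ is nonincreasing in $i$. The Kolmogorov distance $\|\lambda-\lambda'\|$ is the uniform distance between the distribution functions of $\lambda$ and $\lambda'$. Summation by parts gives

$$\|\lambda P-\lambda'P\|\le V(P)\|\lambda-\lambda'\|,\qquad |\lambda u-\lambda'u|\le\|\lambda-\lambda'\| \tag{1}$$

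for every nondecreasing $u:E\to[0,1]$. We write $\mathcal M$ for the class of monotone matrices with $V(P)\le1/2$, and $\mathcal M_N$ for those with at most $N$ states. By (1), each $P\in\mathcal M$ has a unique invariant distribution $\pi$.

Our terminology for point sets follows [Nie92]. An *elementary interval* in base $b$ is a product of intervals $[ab^{-r},(a+1)b^{-r})\subset[0,1)$. We call a set $Q$ *fair* for a point set if the proportion of points in $Q$ equals its volume $|Q|$. A *$(t,q,s)$-net* consists of $b^q$ points of $[0,1)^s$ for which all elementary intervals of volume at least $b^{t-q}$ are fair. A sequence $(\mathbf x_p)_{p\ge0}$ is a *$(t,s)$-sequence* if the points with $nb^q\le p<(n+1)b^q$ form such a net for all $n\ge0$ and $q\ge t$.

The sequence is *digital* over the field $\mathbb F_b$ if every digit of $\mathbf x_p$ is a linear function of the digits of $p$. A *nested scramble* [Owe95] applies to each digit of a coordinate a permutation that depends on the preceding digits of that coordinate. As usual, expansions ending in an infinite run of the digit $b-1$ are excluded. We call a sequence *standard* if it is either

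- a digital $(t,2)$-sequence over $\mathbb F_b$, or its image under a nested scramble, or
- any $(0,2)$-sequence in base 2.

This covers the two-dimensional Sobol', Faure and Niederreiter sequences over finite fields.

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and $t$ and may change from line to line. A set $Q\subset[0,1)^2$ is a *lower set* if $(x,y)\in Q$ implies $[0,x]\times[0,y]\subset Q$. We shall use the following local form of two familiar estimates.

**Lemma 1** *Let $\nu$ be the empirical measure of a $(t,q,2)$-net, and put $L=b^q$ and $D(\cdot)=\nu(\cdot)-|\cdot|$. For every axis-parallel rectangle $R$ and every lower set $Q$,*

$$|D(R)|\le\frac CL\log(2+L|R|),\qquad |D(Q\cap R)|\le\frac CL\sqrt{1+L|R|}.$$

*Proof.* Cover $R$ by at most four congruent elementary intervals of area $b^{m-q}$, where $t\le m\le q$ and $b^m\le C(1+L|R|)$. The points in each of them form a rescaled $(t,m,2)$-net. Such a net has discrepancy at most $C(m+1)b^{-m}$ [Nie92, Section 4.1], which gives the first bound.

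For the second, divide each covering interval into an $h\times h$ grid of fair boxes, with $h=b^{\lfloor(m-t)/2\rfloor}$. Say that a set *splits* a box if it meets the box without containing it. A lower set splits at most one box on each diagonal, hence fewer than $2h$ boxes, and $R$ splits at most $4h$. Each split box contributes at most $b^{m-q}h^{-2}$. □

Lécot and Tuffin [LT04] simulate $L=b^q$ paths, sort them at each step, and advance them with the next $L$ points of a $(t,2)$-sequence $X$. For $V(P)\le1$, they show that each step adds at most $CL^{-1/2}$ to the error of the empirical distribution $\mu^n$. They treat cumulative rewards by averaging this bound, and they name steady-state simulation as a direction for further work. Their experiments show rates close to $L^{-0.9}$.

Deterministic bounds for other state spaces were given in [ELLN10]. Much of the later work randomizes the points independently at each step. This makes the transient estimator unbiased, and a stratified version has variance $O(L^{-3/2})$ for suitable scalar chains [LLT08]. See [GC15] for filtering, and [Ger25] for a time-uniform bound of order $L^{-1/2}$, up to logarithms, in a Gaussian model. For scalar Metropolis–Hastings chains under regularity and contraction conditions, the randomized average over $n$ steps has mean square error $O(L^{-4/3}n^{-1})$ [DDPZ26, Remark 3.7]. For a single path, consistency is known to be tied to complete uniform distribution of the input [Che67, OT05, CDO11]. We know of no lower bound, as a function of $L$, for the long-run averages of the original method.

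Here we study the *bias*

$$B_L(P,X):=\limsup_{n\to\infty}\Big\|\frac1n\sum_{m=1}^n\mu^m-\pi\Big\|.$$

All our bounds on $B_L$ hold for every initial sample. One might expect the errors to cancel over time, because successive blocks of $X$ fill each other's gaps. The classical way to obtain an error $L^{-1/2}$, by fitting a staircase to one net, indeed gives no bias: any fixed staircase is integrated exactly in the limit. We prove nevertheless that, for every standard sequence admitted by the method and all $L\ge C$,

$$cL^{-1/2}\le\sup_{P\in\mathcal M}B_L(P,X)\le CL^{-1/2}.$$

The idea is to let the error made by one block displace the staircase presented to a later block. The uniformity of $X$ forces the blocks to be negatively correlated, and the displacement turns this correlation into an error of fixed sign.

Section 2 recalls the method and Section 3 gives the upper bounds. Section 4 contains the lower bound, together with a single chain that attains it up to logarithms for all large $L$. Section 5 deals with sequences that need not be standard, and Section 6 with cumulative rewards and uniformization. We conclude in Section 7.

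## 2 The Method

Let $X$ be a $(t,2)$-sequence in base $b$, and let $L=b^q$ with $q\ge t$. The *block* $X^n$ consists of the points $\mathbf x_p$ with $nL\le p<(n+1)L$. Its empirical measure is $\nu_n$, and $D_n(Q):=\nu_n(Q)-|Q|$. As in [LT04], we always assume that

$$\text{each block has one point in each strip }[\ell/L,(\ell+1)/L)\times[0,1). \tag{2}$$

This is automatic when $t=0$. The blocks $X^n$ with $jb^r\le n<(j+1)b^r$ form an *aligned group*. Their union is a $(t,q+r,2)$-net.

At step $n$ the paths are sorted by state and given ranks $0,\dots,L-1$. The path of rank $\ell$ receives the point $(x,y)$ of $X^n$ in strip $\ell$. If its state is $i$, it moves to the least $k$ with $y<G(i,k)$.

We rewrite this rule for monotone $P$. An integer $1\le k<N$ will be called a *cut*. Put

$$\psi(k,y):=\#\{i\in E:G(i,k)>y\}.$$

For a nondecreasing function $F$ with $F(0)=0$ and $F(N)=1$, define the lower set

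$$Q_k(F):=\{(x,y)\in[0,1)^2:x<F(\psi(k,y))\}.$$

Let $F_n$, $\Phi_n$ and $\Pi$ be the distribution functions of $\mu^n$, of the exact law $\mu P^n$, and of $\pi$. A path moves to a state at most $k$ exactly when its present state is at most $\psi(k,y)$. After sorting, this means $x<F_n(\psi(k,y))$. Therefore

$$F_{n+1}(k)=\nu_n(Q_k(F_n)),\qquad \Phi_{n+1}(k)=|Q_k(\Phi_n)|. \tag{3}$$

Conversely, let $\psi$ take values in $\{0,\dots,N\}$, be nondecreasing in $k$, and be nonincreasing and right-continuous in $y$. If $N=\infty$, require also that $\psi(k,y)\to\infty$ as $k\to\infty$. Then $G(i,k):=|\{y:\psi(k,y)\ge i\}|$ defines a monotone matrix for which (3) holds, and

$$V(P)=\sup_k|\{y:0<\psi(k,y)<N\}|. \tag{4}$$

This description of a monotone chain by the motion of its cuts is Siegmund's duality [Sie76].

## 3 Upper Bounds

Write $\Delta_n:=\|\mu^n-\pi\|$. The first assertion below is the argument of [LT04] applied to a contraction.

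**Proposition 1** *For every $(t,2)$-sequence satisfying (2) and every $P\in\mathcal M$, we have $\Delta_n\le2^{-n}+CL^{-1/2}$. If $P\in\mathcal M_N$ with $N$ finite and $L\ge16$, then also*

$$B_L(P,X)\le C\,\frac{N\log\log L}{L}.$$

*Proof.* By (3), the distribution function of $\mu^{n+1}-\mu^nP$ is $\varepsilon_n(k):=D_n(Q_k(F_n))$. By (1),

$$\Delta_{n+1}\le\Delta_n/2+\sup_k|\varepsilon_n(k)|.$$

Lemma 1 gives $|\varepsilon_n(k)|\le CL^{-1/2}$, and the first assertion follows.

With $N$ states, $Q_k(F)$ is the disjoint union of the $N$ rectangles $[0,F(j))\times\{y:\psi(k,y)=j\}$. Lemma 1 then gives $\Delta_n\le CN(\log L)/L$ for large $n$. The sets $Q_k(F_n)$ and $Q_k(\Pi)$ differ by at most $N$ rectangles of total area at most $\Delta_n$. By Lemma 1 and concavity of the logarithm, for large $n$,

$$|\varepsilon_n(k)-D_n(Q_k(\Pi))|\le\frac{CN}L\log\Big(2+\frac{L\Delta_n}N\Big)\le C\,\frac{N\log\log L}L.$$

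The time average of $D_n(Q_k(\Pi))$ tends to zero, since $X$ is uniformly distributed. Finally, for $\bar\mu:=n^{-1}\sum_{m=1}^n\mu^m$, inequality (1) gives

$$\|\bar\mu-\pi\|\le2\|\bar\mu-\bar\mu P\|\le2\max_k\Big|\frac1n\sum_{m=1}^n\varepsilon_m(k)\Big|+\frac2n.\qquad\square$$

## 4 Lower Bounds

### 4.1 A pattern shared by all blocks

Fix $\xi=b^{-\alpha}$ and $\eta=b^{-\beta}$ with $\alpha,\beta\ge1$. Elementary intervals of sizes $\xi\times\eta$, $b\xi\times\eta$ and $\xi\times b\eta$ will be called *cells*, *horizontal bars* and *vertical bars*, respectively.

**Lemma 2** *Let $X$ be standard, and let $\beta_0$ be an integer with $t+1\le\beta_0\le(q+1-t)/2$. There are $\alpha\ge\beta$, with $\beta_0-t\le\beta\le\beta_0$ and $\alpha+\beta\le q+1$, such that:*

*(i) every bar is fair for every block;*

*(ii) one cell in each horizontal bar can be marked, and numbers $g_n\in\{0,1\}$ chosen, so that $\nu_n(T)=b\xi\eta\,g_n$ for every marked cell $T$ and every $n$.*

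Thus the marked cells are occupied all together or not at all. In the digital case this comes from a vector of the dual net [NP01]. Digital $(0,2)$-sequences in base 2 are classified in [HS18]. It is stated in [Ahm25, Section 2.4], on the basis of [AW21], that general ones reduce to scrambled Sobol' points. We give a direct proof of the property that we need.

*Proof.* Suppose that $X$ is digital. Let $\mathbf c_i,\mathbf c'_i\in\mathbb F_b^q$ express the $i$th digits of the two coordinates of $\mathbf x_p$ in terms of the digits of $p<L$. Among the pairs with $\alpha\le q+1-\beta_0$ and $\beta\le\beta_0$, take a minimal one for which

$$\mathbf c_1,\dots,\mathbf c_\alpha,\mathbf c'_1,\dots,\mathbf c'_\beta$$

are linearly dependent. Such a pair exists, because any $q+1$ vectors are dependent. Dependence leaves a cell without points of $X^0$, so $\alpha+\beta\ge q+1-t$. Hence $\beta\ge\beta_0-t\ge1$ and $\alpha\ge\beta_0$.

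By minimality, the linear relation is unique up to a scalar and involves both $\mathbf c_\alpha$ and $\mathbf c'_\beta$. Label each cell by its $\alpha+\beta$ digits, and regard the relation as a linear form $\omega$ on the labels. The labels of $X^0$ cover the hyperplane $\omega=0$ uniformly. Those of $X^n$ cover a translate of it uniformly. On every bar, $\omega$ takes each value once. Marking the cells with $\omega=0$ proves (i) and (ii). A nested scramble permutes the cells and maps bars to bars of the same kind, so it preserves both properties.

Now let $X$ be any $(0,2)$-sequence in base 2. Take $\beta=\beta_0$ and $\alpha=q+1-\beta$, so that (i) holds. Mark the cells occupied by $X^0$. For $m>q$, the points $(\mathbf x_p,p2^{-m})$ with $p<2^m$ form a $(0,m,3)$-net.

Say that an elementary interval of $[0,1)^3$ has *shape* $\mathbf j=(j_1,j_2,j_3)$ if its sides are $2^{-j_r}$. When $j_1+j_2+j_3=m+1$, let $\phi_{\mathbf j}(\mathbf z)\in\mathbb F_2$ be 1 if the interval of shape $\mathbf j$ containing $\mathbf z$ has no point of the net, and 0 otherwise.

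Let $k_1+k_2+k_3=m-1$. The interval of shape $\mathbf k$ containing $\mathbf z$ holds two points, and halving it in any direction separates them. Let $a_r\in\mathbb F_2$ indicate whether $\mathbf z$ lies in the same half as the first point in direction $r$. With $\mathbf e_r$ the unit vectors, we have $\phi_{\mathbf k+\mathbf e_r+\mathbf e_s}(\mathbf z)=a_r+a_s$ for $r\ne s$. Hence

$$\phi_{\mathbf k+\mathbf e_1+\mathbf e_3}=\phi_{\mathbf k+\mathbf e_1+\mathbf e_2}+\phi_{\mathbf k+\mathbf e_2+\mathbf e_3}. \tag{5}$$

It follows that every $\phi_{\mathbf j}$ is the sum of a function independent of $z_1$ and a function independent of $z_3$. This is clear if $j_1=0$ or $j_3=0$, and otherwise follows from (5) by induction on $j_1+j_3$.

Consequently $\phi_{\mathbf j}(z_1,z_2,z_3)+\phi_{\mathbf j}(z_1,z_2,0)$ does not depend on $z_1$. By symmetry, it does not depend on $z_2$. For $\mathbf j=(\alpha,\beta,m-q)$, this says that each of the first $2^{m-q}$ blocks occupies either exactly the marked cells or exactly the others. Since $m$ is arbitrary, (ii) follows. □

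From now on put $H:=5b^{2t+4}$. A *window* is a finite interval of nonnegative integers.

**Lemma 3** *For the numbers $g_n$ of Lemma 2 and every window $W\subset[H,\infty)$,*

$$\sum_{n\in W}\sum_{d=1}^H(H+1-d)\,(b^{-2}-g_ng_{n-d})\ge|W|-C.$$

*Proof.* Put $f_n=g_n-1/b$. A cell has area at least $b^{-q-1}$, so it is fair for every aligned group of $b^{t+1}$ blocks. Thus $f$ sums to zero on each such group, and its sum on any window is at most $2b^{t+1}$ in absolute value. Expanding the square and shifting indices, we get

$$4b^{2t+2}|W|\ge\sum_{n\in W}(f_n+\dots+f_{n-H})^2\ge(H+1)\sum_{n\in W}f_n^2+2\sum_{n\in W}\sum_{d=1}^H(H+1-d)f_nf_{n-d}-C.$$

Since $f_n^2\ge b^{-2}$, the double sum is at most $-|W|+C$. To conclude, write

$$g_ng_{n-d}-b^{-2}=f_nf_{n-d}+(f_n+f_{n-d})/b$$

and note that the linear terms have bounded sums. □

### 4.2 Construction of the chain

**Lemma 4** *In the setting of Lemma 2, let $\delta$ be a power of $1/b$ and let $a\ge0$ be a multiple of $\delta$, with*

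$$a+(2H+3)\delta\le1,\qquad \delta^{H+1}b^\beta\ge b^{t+2}. \tag{6}$$

*There are $P\in\mathcal M_{b^\beta}$, a nondecreasing $u:E\to[0,1]$ and a number $\gamma\ge c\,\delta^{2H+1}b^\beta/L$ with the following properties. All rows of $P^{H+2}$ are equal. For every initial sample and every window $W\subset[H+2,\infty)$,*

$$\sum_{n\in W}(\mu^nu-\pi u)\ge\gamma\,(|W|-C\delta^{-2H}).$$

*Proof.* Put $M=\delta/\eta$, $K=M/b$ and $J=\delta^HM/b^2$. By (6), these are positive integers. Since $\xi\ge b^{\beta-q-1}$, we also have

$$\delta^H\xi\ge b^{t-q}. \tag{7}$$

Let $U_h=[a+h\delta,a+(h+1)\delta)$. We define the chain through $\psi$. Its cuts come in families, each with its own *band* of values of $y$.

| Family | Cuts | Band |
|---|---|---|
| fixed cuts | $\rho_i$, $0\le i\le2M$ | $U_0\cup U_1$ |
| moving cuts of lag $1$ | $s_{1,j}$, $0\le j<M$ | $U_2\cup U_3$ |
| moving cuts of lag $d$, $2\le d\le H$ | $s_{d,j}$, $0\le j<M$ | $U_{d+2}$ |
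| output cuts of lag $d$, $1\le d\le H$ | $o_{d,e}$, $0\le e<\delta^{-d}$ | $U_{H+2+d}$ |

Number the cuts $1,\dots,N-1$ in the order of their bands, and within a family in the order of the last index. As $\sum_d\delta^{-d}\le2\delta^{-H}\le M$, we have $N\le(H+4)M\le b^\beta$.

For each cut $k$, set $\psi(k,y)=N$ below its band and $\psi(k,y)=0$ above it. Monotonicity in $k$ then holds between different families, and (4) gives $V(P)\le2\delta\le1/2$. It remains to define $\psi$ inside each band, nonincreasing in $y$ and nondecreasing along the family.

*Fixed cuts.* Let $\psi(\rho_i,y)$ be $N$ for $y<a+i\xi$ and 0 otherwise. This is compatible with the band, because $\xi\le\eta$. The set $[0,1)\times[0,a+i\xi)$ is fair by (7). Hence (3) gives

$$F_n(\rho_i)=\Phi_n(\rho_i)=a+i\xi\qquad(n\ge1).$$

*Moving cuts of lag 1.* The rectangle $[a,a+2M\xi)\times(U_2\cup U_3)$ is a $2M\times2M$ array of cells. A *staircase* in it is given by nonincreasing integer column heights between 0 and $2M$. A staircase defines a cut $k$ as follows: put $\psi(k,y)=\rho_i$ if the row containing $y$ has $i$ cells in the staircase. For $n\ge1$, the set $Q:=Q_k(F_n)=Q_k(\Phi_n)$ is then the union of the staircase, the part of the band to its left, and everything below the band. The last two parts are unions of vertical bars.

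Divide the right $M$ columns into $K$ groups of $b$ columns, numbered $\kappa=0,\dots,K-1$ from the left. First give group $\kappa$ the height $M-(\kappa+1)b$. The horizontal bar just above it contains one marked cell. Add that cell, and add one vertical bar to each column of the group that lies to its left. The heights remain nonincreasing and at most $M$.

Give the left $M$ columns the height $M$. Raise them to $2M$ one vertical bar at a time, always using the leftmost unfinished column. This produces $MK+1$ nested staircases. For each of them, $Q$ is the disjoint union of $K$ marked cells and some number $v$ of vertical bars. By Lemma 2,

$$\nu_n(Q)=b\xi\eta\,(v+Kg_n),\qquad |Q|=b\xi\eta\,(v+K/b).$$

The values of $v$ are consecutive integers. For some integer $m_1$ they therefore include $K(m_1+j)$ for all $0\le j<M$. Let the corresponding staircases define $s_{1,j}$. Since $b\xi\eta K=\delta\xi$, we obtain the case $d=1$ of

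$$F_n(s_{d,j})=\delta^d\xi\,(m_d+j+g_{n-d}),\qquad \Phi_n(s_{d,j})=\delta^d\xi\,(m_d+j+1/b)\qquad(n\ge d+1), \tag{8}$$

where $m_d$ is an integer.

*Moving cuts of higher lag.* For $1\le d<H$, put $\psi(s_{d+1,j},y)=s_{d,j}$ on the whole band $U_{d+3}$. Assume (8) for $d$. The rectangle $[0,F_n(s_{d,j}))\times U_{d+3}$ is a union of elementary intervals of size $\delta^d\xi\times\delta$, so it is fair by (7). Hence

$$F_{n+1}(s_{d+1,j})=a+(d+3)\delta+\delta F_n(s_{d,j}).$$

The same relation holds for $\Phi$. This proves (8) for $d+1$.

*Output cuts.* Fix $d$. The interval $[\delta^d\xi m_d,\delta^d\xi(m_d+M))$ has length at least $b^2J\xi$. It therefore contains at least $bJ-1\ge J$ elementary intervals of length $b\xi$. Choose $J$ of them and number them $0,\dots,J-1$ from right to left.

Let $Y_0,\dots,Y_{J-1}$ be the lowest $J$ elementary intervals of length $\eta$ in the band $U_{H+2+d}$, in increasing order. The product of the $h$th chosen interval and $Y_h$ is a horizontal bar. Its marked cell has the form

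$$T_h=\big[\delta^d\xi(m_d+j_h),\ \delta^d\xi(m_d+j_h+\delta^{-d})\big)\times Y_h,$$

with integers $M-\delta^{-d}\ge j_0>j_1>\dots>j_{J-1}\ge0$. Put $\psi(o_{d,e},y)=s_{d,j_h+e}$ for $y\in Y_h$, and $\psi(o_{d,e},y)=0$ in the rest of the band. Both monotonicity conditions hold, and the definition of $P$ is complete.

Let $n\ge H+1$. By (8), the set $Q_{o_{d,e}}(F_n)$ depends only on $g_{n-d}$. Call it $Q_{d,e}$ when $g_{n-d}=0$. Divide each $T_h$ into $\delta^{-d}$ vertical slices of equal width. When $g_{n-d}=1$, the set gains slice number $e$ of every $T_h$. Summing over $e$ and using Lemma 2, we find

$$\sum_eF_{n+1}(o_{d,e})=\sum_e\nu_n(Q_{d,e})+Jb\xi\eta\,g_{n-d}\,g_n. \tag{9}$$

For the exact law, the set gains a fraction $1/b$ of each of these slices, so

$$\sum_e\Phi_{n+1}(o_{d,e})=\sum_e|Q_{d,e}|+Jb\xi\eta\,b^{-2}. \tag{10}$$

At every cut, the value of $\Phi_{H+2}$ has now been determined independently of $\mu$. Hence all rows of $P^{H+2}$ equal $\pi$.

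*The reward.* Define

$$u(i):=\frac1Z\sum_{d=1}^H(H+1-d)\sum_e1_{\{i>o_{d,e}\}},\qquad Z:=\sum_{d=1}^H(H+1-d)\delta^{-d}\le2\delta^{-H}.$$

Put $\gamma:=Jb\xi\eta/Z$. Since $b\xi\eta\ge1/L$, we have $\gamma\ge\delta^{2H+1}b^{\beta-2}/(2L)$. By (9) and (10),

$$\mu^{n+1}u-\pi u=\gamma\sum_{d=1}^H(H+1-d)(b^{-2}-g_ng_{n-d})-r_n, \tag{11}$$

where $r_n$ is a convex combination of the numbers $D_n(Q_{d,e})$, with weights independent of $n$.

Each $Q_{d,e}$ consists of horizontal bars and parts of at most $J$ further ones. Thus $|r_n|\le Jb\xi\eta=Z\gamma$. Each $Q_{d,e}$ is also a union of elementary intervals of area $\delta^H\xi\eta\ge\delta^Hb^{-q-1}$. Thus $r_n$ sums to zero on every aligned group of $b^{t+1}\delta^{-H}$ blocks. Its sum on any window is therefore at most $C\delta^{-2H}\gamma$ in absolute value. Summing (11) and applying Lemma 3 finishes the proof. □

### 4.3 The worst-case bias

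**Proposition 2** *Let $X$ be a standard sequence satisfying (2), and let $\min(N,\sqrt L)\ge C$. There are $P\in\mathcal M_N$, a nondecreasing $u:E\to[0,1]$ and a number $\gamma\ge c\min(N,\sqrt L)/L$ such that all rows of $P^{H+2}$ are equal and*

$$\sum_{n\in W}(\mu^nu-\pi u)\ge\gamma\,(|W|-C) \tag{12}$$

*for every initial sample and every window $W\subset[H+2,\infty)$.*

*Proof.* Apply Lemma 2 with $\beta_0=\lfloor\min(\log_bN,(q+1-t)/2)\rfloor$. Then $c\min(N,\sqrt L)\le b^\beta\le N$. Apply Lemma 4 with $a=0$ and with $\delta$ the largest power of $1/b$ not exceeding $1/(2H+3)$. The hypotheses of both lemmas hold once $\min(N,\sqrt L)\ge C$. □

**Corollary 1** *Under the same assumptions,*

$$c\,\frac{\min(N,\sqrt L)}L\le\sup_{P\in\mathcal M_N}B_L(P,X)\le C\,\frac{\min(N\log\log L,\sqrt L)}L.$$

*In particular, $\sup_{P\in\mathcal M}B_L(P,X)$ has exact order $L^{-1/2}$.*

*Proof.* Combine Propositions 1 and 2 with (1). □

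The chain depends on $X$ only through the marked cells. Applying one digital shift to a whole digital sequence changes $\omega$ by a constant, so the same marks can be kept. The same $P$ and $u$ then satisfy (12) for every shift, and averaging over independently shifted runs does not remove the bias. For a general nested scramble, the chain depends on the scramble.

For $b=2$ and $t=0$, one can take $H=2$. Indeed $f_{2j}+f_{2j+1}=0$, so $(f_n+f_{n-1}+f_{n-2})^2=1/4$, and the sum in Lemma 3 equals $|W|/4+O(1)$. The chain is then stationary after four steps. With $\delta=1/8$ and $\beta=\lfloor(q+1)/2\rfloor\ge11$, the time average of $\mu^nu-\pi u$ converges to exactly $2^{\beta-13}/(80L)$. The constant is small: our results concern the order of the error, and they do not conflict with the experiments of [LT04].

The exponent $1/2$ cannot be improved by allowing the constant to depend on the chain.

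**Proposition 3** *Let $X$ be standard and satisfy (2) for all $q$. There is one $P\in\mathcal M$ on $\{1,2,\dots\}$ such that all rows of $P^{H+2}$ are equal and, for all $L=b^q\ge C$,*

$$B_L(P,X)\ge c\,L^{-1/2}(\log L)^{-4H-2}.$$

*Proof.* For each $q$, let $\delta_q$ be the largest power of $1/b$ with $(2H+4)\delta_q\le1/(q(q+1))$. Let $a_q$ be the least multiple of $\delta_q$ that is at least $1-1/q$. With $\beta_0=\lfloor(q+1-t)/2\rfloor$, condition (6) holds for $q\ge C$, and the bands of Lemma 4 lie in $[1-1/q,1-1/(q+1))$.

List the cuts of all these constructions in the order of their bands, and take $N=\infty$. The resulting $\psi$ has the required monotonicity, and for each $y$ we have $\psi(k,y)=\infty$ for large $k$. It therefore defines a matrix $P\in\mathcal M$.

The cuts belonging to one value of $q$ refer only to each other, to 0 and to $\infty$. The computations of Lemma 4 for these cuts are thus unchanged, both for the exact law and for the simulation with $b^q$ paths. Since $\delta_q\ge cq^{-2}$, the result follows. □

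## 5 Other Sequences

### 5.1 No $(t,2)$-sequence is consistent

Consider the success-run chain on $\{1,2,\dots\}$, with $p(i,i+1)=1/b$ and $p(i,1)=1-1/b$. It belongs to $\mathcal M$, and $1-\Pi(k)=b^{-k}$.

**Proposition 4** *For this chain and every $(t,2)$-sequence in base $b$ satisfying (2),*

$$B_L(P,X)\ge b^{\,t-2b^{t+1}}/L.$$

*Proof.* Let $A_n(k)=L(1-F_n(k))$ be the number of paths above $k$. Then $A_{n+1}(k+1)$ is the number of points of $X^n$ in

$$[1-A_n(k)/L,1)\times[1-1/b,1).$$

By the net property, $A_n(k)=b^{q-k}$ for $k\le\min(n,q-t)$. By (2), $A_{n+1}(k+1)\le A_n(k)$. This inequality is strict if $A_n(k)>0$ and $X^n$ has a point in $[1-1/L,1)\times[0,1/b)$.

Exactly $b^t$ blocks in each aligned group of $b^{t+1}$ blocks have such a point. Any $2b^{t+1}$ consecutive blocks contain an aligned group. Hence, with $k^*=q-t+2b^{t+1}$, we have $A_n(k^*)=0$ for all $n\ge k^*$. So $B_L(P,X)\ge b^{-k^*}$. □

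### 5.2 A sequence with smaller bias

The lower bound of Corollary 1 does not extend, with a constant depending only on $b$ and $t$, to all $(t,2)$-sequences. It already fails for $b=2$ and $t=1$.

**Proposition 5** *For every $L=2^q\ge4$, there is a $(1,2)$-sequence $X$ in base 2, satisfying (2), such that for every $P\in\mathcal M$,*

$$B_L(P,X)\le\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\Delta_m\le CL^{-3/4}\sqrt{\log L}.$$

*Proof.* We interlace digits, as in the construction of higher order nets [Dic08], but let one component choose the scramble applied to the other.

*The sequence.* Let $(\mathbf z_p)$ be the Sobol' $(0,2)$-sequence. Let $\Gamma$ be the set of nested scrambles that act only on the first $q$ digits of both coordinates. It has $2^{2(L-1)}$ elements. Let $\sigma_0,\sigma_1,\dots$ enumerate it periodically.

Number the binary digits of an integer $1,2,\dots$ from the least significant one, and those of a coordinate from the most significant one. Call a position *special* if it is a multiple of $q+1$. Split $p$ into the integer $p'$ formed by its special digits and the integer $p''$ formed by the others. In each coordinate of $\mathbf x_p$, fill the special positions with the digits of $\mathbf z_{p'}$ and the other positions with those of $\sigma_{p'}(\mathbf z_{p''})$.

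Put $\chi(m)=\lfloor m/(q+1)\rfloor$. When $p$ runs through an aligned range of length $2^m$, the pair $(p',p'')$ runs through a product of aligned ranges of lengths $2^{\chi(m)}$ and $2^{m-\chi(m)}$. If $\alpha+\beta=m-1$, then

$$\chi(\alpha)+\chi(\beta)\le\chi(m)\le\chi(\alpha)+\chi(\beta)+1.$$

An elementary interval of size $2^{-\alpha}\times2^{-\beta}$ thus prescribes at most $\chi(m)$ leading digits of $\mathbf z_{p'}$, and at most $m-\chi(m)$ leading digits of $\sigma_{p'}(\mathbf z_{p''})$. Counting first $p'$ and then $p''$ shows that it is fair. So $X$ is a $(1,2)$-sequence.

In its first $q$ digits, each block of $X$ is the image of a Sobol' block under one element of $\Gamma$. This gives (2). By the product structure, in every sufficiently long aligned group, each Sobol' block that occurs is paired equally often with all elements of $\Gamma$.

*Concentration.* Let $Q$ be a lower set made of grid squares of side $1/L$. Apply a uniformly random element of $\Gamma$ to a fixed $(0,q,2)$-net. We claim that

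$$\mathbb P\big(|D(Q)|>\theta L^{-3/4}\big)\le2e^{-c\theta^2}\qquad(\theta>0). \tag{13}$$

Let $h=\lfloor q/2\rfloor$ and condition on the permutations of the first $h$ digits. The coarse squares of side $2^{-h}$ are fair, and each point is uniformly distributed among the small squares of its coarse square. So $D(Q)$ has conditional mean zero. The remaining permutations form independent variables, one for each row and each column of the coarse grid.

Suppose that $Q$ splits $s$ coarse squares in a given row or column. They form a rectangle $R$ with $L|R|\le2s$. Changing the corresponding variable affects only the count in $Q\cap R$. By Lemma 1, it changes $D(Q)$ by at most $C\sqrt s/L$. The numbers $s$ sum to at most $4\sqrt L$, so the squares of these bounds sum to at most $CL^{-3/2}$.

McDiarmid's inequality [McD89] states that a function of independent variables, with differences bounded by $d_i$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum d_i^2)$. This proves (13).

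*The error.* Fix $P\in\mathcal M$. For $\epsilon\in L^{-1}\mathbb Z\cap[-1,1]$, let $\Pi^\epsilon$ equal $\Pi+\epsilon$, truncated to $[0,1]$, at every cut. Keep $\Pi^\epsilon(0)=0$ and $\Pi^\epsilon(N)=1$. By (3) and (4), the area of $Q_k(\Pi^\epsilon)$ differs from $\Pi(k)$ by at most $|\epsilon|/2$.

Approximate each $Q_k(\Pi^\epsilon)$ from inside and from outside by unions of grid squares of side $1/L$. The approximations are lower sets, and their areas differ by at most $2/L$. For fixed $\epsilon$, both the inner and the outer approximations increase with $k$. There are therefore at most $CL^3$ distinct approximating sets in all.

Call $n$ *bad* if $|D_n(Q)|>\theta L^{-3/4}$ for one of these sets. Take $\theta=C\sqrt{\log L}$ with $C$ large. By (13) and the pairing property of $X$, the bad indices have upper density at most $1/L$.

Finally, for $\epsilon=\lceil L\Delta_n\rceil/L$ we have $Q_k(\Pi^{-\epsilon})\subset Q_k(F_n)\subset Q_k(\Pi^\epsilon)$. Hence (3) gives

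$$\Delta_{n+1}\le\frac{\Delta_n}2+\frac3L+\theta L^{-3/4}+1_{\{n\text{ bad}\}}.$$

Averaging over $n$ proves the proposition. □

## 6 Cumulative Rewards and Continuous Time Markov Chains

Two estimators in [LT04] are weighted time averages. The cumulative reward uses equal weights on steps $1,\dots,n$. For the generator $P-I$, uniformized at rate 1, the estimator at time $\tau$ uses the Poisson weights $e^{-\tau}\tau^n/n!$. Since (12) holds on every window, it applies to both.

**Corollary 2** *Let $X$ be a standard sequence satisfying (2), and let $L\ge C$. There are $P\in\mathcal M$ with at most $\sqrt L$ states and a nondecreasing $u:E\to[0,1]$ with the following property. If $\mu=\mu^0$ is a point mass and $(w_n)_{n\ge0}$ is a unimodal probability sequence with $\max_nw_n\le c$, then*

$$\sum_nw_n(\mu^nu-\mu P^nu)\ge cL^{-1/2}.$$

*In particular, this bound holds for the cumulative reward at every horizon $n\ge C$, and for the untruncated uniformization estimator at every time $\tau\ge C$.*

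*Proof.* Apply Proposition 2 with $N=\lfloor\sqrt L\rfloor$, so that $\gamma\ge cL^{-1/2}$. For $n\ge H+2$ we have $\mu P^n=\pi$. For $n\le H+1$, Lemma 1, (1) and (3) give $|\mu^nu-\mu P^nu|\le CL^{-1/2}\le C\gamma$. Thus

$$\sum_{n\in W}(\mu^nu-\mu P^nu)\ge\gamma(|W|-C)$$

for every window $W$. The sets $\{n:w_n>s\}$ are windows for $s>0$. Integrating over $0<s<\max_nw_n$ gives the lower bound $\gamma(1-C\max_nw_n)$. The Poisson weights are unimodal, and their maximum tends to zero as $\tau\to\infty$. □

Truncating the Poisson series at tolerance $\varepsilon$ changes the estimate by at most $\varepsilon$. For comparison, states of this chain that are $H+2$ or more steps apart are independent. Plain Monte Carlo therefore estimates the same cumulative reward with root mean square error at most $C(nL)^{-1/2}$.

## 7 Conclusions

For standard sequences, the order $L^{-1/2}$ proved by Lécot and Tuffin cannot be improved by averaging over time, even for monotone chains that become exactly stationary in a bounded number of steps. With $L$ fixed, no $(t,2)$-sequence makes the method consistent for steady-state simulation on all of $\mathcal M$.

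The best bias attainable with a non-standard sequence remains open. For $(1,2)$-sequences in base 2 chosen for a given $L$, Propositions 4 and 5 place the best worst-case bias between $c/L$ and $CL^{-3/4}\sqrt{\log L}$. We also do not know whether a single $(t,2)$-sequence can have worst-case bias $o(L^{-1/2})$ as $L\to\infty$.
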